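# The Price of Non-monotone Missingness: Minimax Risk and the Width of the Response Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

With one missing pattern, balancing weights give root-$N$ estimation from positivity and a smooth outcome model alone. We determine what these assumptions give for non-monotone data under the complete-case missing variable (CCMV) condition. The target is the mean of a bounded outcome, the complete-case propensity is at least $\delta\le1/2$, and the propensity odds are otherwise unrestricted. The regressions lie in known convex classes satisfying an entropy bound and a richness condition, for example large enough Hölder balls of order above half the dimension.

For every pattern family, $N$ times the minimax mean squared error lies asymptotically between $W/(72\delta)$ and $121W/\delta$. Here $W$ is the largest number of mutually non-nested patterns in which the outcome is missing. The semiparametric efficiency bound never exceeds $5/\delta$, so it understates the minimax risk by an unbounded factor. The upper bound is attained by nonnegative weights computed along chains of nested patterns.

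We also find how far smooth odds remove this price. Suppose that pattern $r$ observes between one and $k$ covariates, $d_r$ in number, with density bounded above and below. Suppose that the odds and regressions lie in fixed Hölder balls of orders $\alpha>0$ and $\beta>k/2$, and that the fraction of incomplete records does not vanish. Then root-$N$ estimation is possible if and only if $\sum_rN^{-\alpha/d_r}$ is bounded, and efficient estimation is possible when this sum tends to zero.

## 1 Introduction

Records in surveys and medical databases are often incomplete in many different ways. When the sets of observed variables are nested, as under dropout, the missingness is called monotone. Non-monotone missingness is widely regarded as harder, mainly because models are harder to specify and to fit. This paper shows that it can also be harder in the minimax sense, and identifies the quantity responsible.

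We work under the CCMV condition of Little (1993). Tchetgen Tchetgen, Wang and Sun (2018) developed weighted and doubly robust estimators for this setting from parametric working models. Dong, Wong and Chan (2024) derived the efficiency bound for general estimating equations and attained it with nonparametric balancing weights. Dong, Wong and Chan (2025) extended the approach to the pattern graphs of Chen (2022), and Cho, Kim and Berg (2026) developed fractional imputation for those graphs. These asymptotic results keep the pattern family fixed, and the weighting methods assume parametric or smooth propensity odds. Applications can have many patterns. The hip fracture data analyzed by Dong et al. (2024) have 38.

For a single missing pattern, the odds need no model. Wong and Chan (2018), Kallus (2020) and Hirshberg, Maleki and Zubizarreta (2019) obtain root-$N$ rates from positivity and smoothness of the regression. The underlying reason is that the true inverse propensity weights are bounded and nearly balancing, so optimized weights do at least as well. Under CCMV the true weights are still bounded, however many patterns occur, and so is the efficiency bound. One would therefore expect stable estimation to remain possible.

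We show that this expectation fails, and by how much.

1. With unrestricted odds and suitable outcome classes, the minimax risk has asymptotic order $W/(\delta N)$, with universal constants, for every pattern family (Theorems 1 and 2). The width $W$ equals one for monotone patterns and can be exponential in the number of variables.
2. With Hölder odds and regressions, regular marginals and boundedly many covariates per pattern, we give a necessary and sufficient condition for root-$N$ estimation. It applies to every sequence of such pattern families (Theorem 3).
3. For disjoint patterns of equal size with uniform marginals, we find the minimax rate beyond this threshold (Theorem 4). With enough patterns, the mean is as hard to estimate as a regression function at one point.

The lower bounds use random fine structure that a sample cannot resolve, following Robins and Ritov (1997) and Robins et al. (2009). The closest phenomenon we know is in offline reinforcement learning (Foster et al., 2022; Jia et al., 2024). There, coverage can deteriorate when indistinguishable states are aggregated, and the loss accumulates over time steps. Our problem has one step, and the loss comes from non-nested patterns. The weights behind Theorem 2 adapt the greedy rule for online load balancing of Awerbuch et al. (1995).

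## 2 Notation and preliminaries

Let $L=(Y,X)$ with $Y\in[-1,1]$ and $X\in[0,1]^d$. We estimate $\theta=\mathbb E(Y)$ from $N$ independent, identically distributed records. The response pattern is $R$, and $R=\star$ denotes a complete case.

Let $\mathcal R$ be the known, nonempty family of permitted patterns in which $Y$ is missing. We identify $r\in\mathcal R$ with its set of observed covariates, and write $X^r$ for these covariates, $d_r=|r|$ and $M=|\mathcal R|$. Incomplete patterns in which $Y$ is observed are also allowed. They need no adjustment.

An *antichain* is a collection of patterns none of which contains another. The *width* $W$ is the largest size of an antichain in $\mathcal R$.

| Covariates observed when $Y$ is missing | $M$ | $W$ |
|---|---|---|
| an initial segment (dropout) | $d+1$ | $1$ |
| all but one | $d$ | $d$ |
| any subset | $2^d$ | $\binom d{\lfloor d/2\rfloor}$ |

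Let $P$ be the law of $L$ among complete cases, $p=\Pr(R=\star)$, and $u^r(x^r)=\mathbb E_P(Y\mid X^r=x^r)$.

**Assumption 1.**

- **A:** For each $r\in\mathcal R$, the propensity odds $\Pr(R=r\mid L)/\Pr(R=\star\mid L)$ equal a function $O^r(X^r)$.
- **B:** $\Pr(R=\star\mid L)\ge\delta$ almost surely, where $0<\delta\le1/2$.
- **C:** For each $r\in\mathcal R$, $u^r$ belongs to a known class $\mathcal U^r$.

Parts A and B are the CCMV and positivity conditions. Let $\mathcal P$ be the set of laws satisfying Assumption 1. For any model $\mathcal Q$, write
$$\mathfrak R_N(\mathcal Q)=\inf_{\hat\theta}\sup_{\mathcal Q}\mathbb E(\hat\theta-\theta)^2 .$$
Sums over $r$ range over $\mathcal R$. For bounded $f$, Assumption 1 gives
$$\mathbb E\{\mathsf 1_{R=\star}O^rf(X^r)\}=\mathbb E\{\mathsf 1_{R=r}f(X^r)\},\qquad \bar O:=\sum_rO^r(X^r)\le\delta^{-1}-1\quad P\text{-a.s.}\tag{1}$$
Conversely, any $P$ and nonnegative odds obeying the bound in (1) define a law satisfying 1.A and 1.B. One takes $p=(1+\mathbb E_P\bar O)^{-1}$ and $\Pr(R=r,L\in dl)=pO^r(x^r)P(dl)$.

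The efficient influence function (Dong et al., 2024, Theorem 1) is
$$F=\mathsf 1_{R\notin\mathcal R}Y+\sum_r\mathsf 1_{R=r}u^r+\mathsf 1_{R=\star}\sum_rO^r(Y-u^r)-\theta .$$
Since $|F+\theta|\le1+2\bar O\mathsf 1_{R=\star}$, (1) gives $\mathbb E F^2\le5/\delta$ throughout $\mathcal P$. If the propensities were known, inverse weighting would have risk at most $1/(\delta N)$.

To state our conditions on the classes, let $I_-=[0,1/5]$, $I_0=[2/5,3/5]$ and $I_+=[4/5,1]$. Fix smooth functions $\phi_-,\phi_0,\phi_+:[0,1]\to[0,1]$ with disjoint supports, each equal to one on its own interval. Put
$$g_a^r(x^r)=\prod_{l\in r}\{1-\phi_-(x_l)\}-\prod_{l\in r}\{1-\phi_+(x_l)\}+a\prod_{l\in r}\phi_0(x_l).$$

**Assumption 2.** For each $r\in\mathcal R$:

- **A:** $g_a^r\in\mathcal U^r$ for all $|a|\le1$.
- **B:** $\mathcal U^r$ is a convex, symmetric class of measurable functions bounded by one. For $0<\epsilon\le1$, its $\epsilon$-covering number in the supremum norm is at most $\exp(K\epsilon^{-1/\mu})$, where $K\ge1$ and $\mu>1/2$.

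Part A is used only for the lower bound, and part B only for the upper bound.

Let $\|f\|_{(s)}$ denote the Hölder norm of order $s$. It is the maximum of the supremum norms of the partial derivatives of order less than $s$ and the Hölder constants, in $\ell_1$ distance, of those of order $\lceil s\rceil-1$. The class $\{f:|f|\le1,\ \|f\|_{(\beta)}\le B\}$ satisfies part B when $\beta>\max_rd_r/2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). It satisfies part A when $B$ exceeds a constant depending only on $\beta$.

**Theorem 1.** *Under Assumption 2.A, for every pattern family and every $N$,*
$$\mathfrak R_N(\mathcal P)\ge\frac{W}{72\,\delta N+108\,W}.$$

The proof is in Appendix A. The bound holds even if each regression is known up to one scalar. It does not contradict the efficiency theorem of Dong et al. (2024), which concerns a fixed law with smooth odds.

## 3 Construction of the methods

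### 3.1 Why positivity does not stabilize the weights

The following picture motivates the proofs. Balancing smooth functions of $X^r$ recovers only a local average of $O^r$. Averaging moves weight onto complete cases that resemble pattern $r$ in the coordinates $X^r$. With $W$ non-nested patterns, every pattern can move weight onto the same fraction $1/W$ of the complete cases. The estimate then rests on that small group, although its true odds are zero.

Nested patterns can avoid this. The weights of a larger pattern may depend on those already chosen for smaller patterns, because the smaller patterns used only covariates that the larger one observes.

### 3.2 Balancing along chains

Let $\mathcal C$ index the complete cases. For $w\in\mathbb R^{\mathcal C}$, define the imbalance
$$\Delta_r(w)=\sup_{f\in\mathcal U^r}\frac1N\Big|\sum_{i:R_i=r}f(X_i^r)-\sum_{i\in\mathcal C}w_if(X_i^r)\Big|.$$
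By the theorem of Dilworth (1950), $\mathcal R$ can be partitioned into $W$ chains. Treat each chain $r_1\subset\dots\subset r_J$ separately. Start from $s^0=0$ and, for $j=1,\dots,J$, compute
$$\hat w^{r_j}=\operatorname*{arg\,min}_{w\ge0}\Big\{\frac{\|s^{j-1}+w\|^2}{2N^2}+\lambda\Delta_{r_j}(w)\Big\},\qquad s^j=s^{j-1}+\hat w^{r_j}.\tag{2}$$
Here $\|\cdot\|$ is the Euclidean norm and $\lambda=(W\delta N)^{-1/2}$. Each program is strongly convex and does not use the outcomes. The estimator is
$$\hat\theta=\frac1N\sum_{i:R_i\notin\mathcal R}Y_i+\frac1N\sum_{i\in\mathcal C}\sum_r\hat w_i^rY_i .$$

### 3.3 Weights for smooth odds

Suppose now that the odds and regressions have Hölder orders $\alpha$ and $\beta$. We use a symmetric leave-one-out smoother. Symmetry lets one polynomial reproduction property serve both functions.

Take points $x_0,\dots,x_\nu$ in a unit cube and a tuning integer $m\ge4C_1$, where $C_1$ is fixed in Lemma 2. For a dyadic cube $Q$ containing $n_Q$ points, let $\mathbf H$ be the hat matrix of polynomial regression of degree $\lceil\max(\alpha,\beta)\rceil$ on those points. Call $Q$ *good* if $n_Q\ge m$ and $\max_i\mathbf H_{ii}\le C_1/n_Q$.

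If the unit cube is not good, set $\mathbf A=0$. Otherwise, repeatedly split any cube whose children are all good. On each final cube set
$$\mathbf A=\mathbf I-(\mathbf I-\mathbf H)\operatorname{diag}(a)(\mathbf I-\mathbf H),\qquad\text{where}\quad\sum_j\{(\mathbf I-\mathbf H)_{ij}\}^2a_j=1\ \text{ for all }i.\tag{3}$$
Entries between different cubes are zero. Linear systems of this type go back to unbiased variance estimation (Hartley, Rao and Kiefer, 1969).

Let $n=|\mathcal C|$ and $\nu=\lfloor n/8\rfloor$. For a set $J$ of $\nu$ complete cases, build $\mathbf A$ from $x_0=x$ and $(X_i^r)_{i\in J}$, and put $\hat u_J^r(x)=\sum_{i\in J}\mathbf A_{0i}Y_i$. Let $\hat u^r$ be the average of $\hat u_J^r$ over all such $J$, and define
$$\tilde\theta_m=\frac1N\sum_{i:R_i\notin\mathcal R}Y_i+\frac1N\sum_{i:R_i\in\mathcal R}\hat u^{R_i}(X_i^{R_i}).\tag{4}$$
This is also a weighting estimator whose weights do not use the outcomes. Its weights may be negative.

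## 4 Minimax and asymptotic properties

The chain weights match the order of Theorem 1. They need no condition on the covariate distribution and no smoothness of the odds.

**Theorem 2.** *Suppose that Assumption 2.B holds and $\delta N\ge1$. For every law in $\mathcal P$,*
$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le11\sqrt{\frac W{\delta N}}+C_\mu M\Big(\frac K{\delta N}\Big)^{2\mu/(2\mu+1)},$$
*where $C_\mu$ depends only on $\mu$. If Assumption 2.A also holds, then for every fixed $\mathcal R$, $\delta$ and $(\mathcal U^r)$,*
$$\frac{W}{72\,\delta}\le\liminf_{N\to\infty}N\mathfrak R_N(\mathcal P)\le\limsup_{N\to\infty}N\mathfrak R_N(\mathcal P)\le\frac{121\,W}{\delta}.$$

The proof is in Appendix B. The leading term does not depend on the dimension, the lengths of the chains, or the complexity of the classes. The upper bound also covers any known function $\psi(X)$ with $|\psi|\le1$. To see this, take $Y=\psi(X)$ and treat it as missing in every incomplete record.

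The odds in the proof of Theorem 1 oscillate rapidly. We next ask whether smoothness removes the price. From now on, $d$ and $\mathcal R$ may change with $N$.

**Assumption 3.** Fix $k\ge1$, $\alpha>0$, $\beta>k/2$, $C_0\ge1$ and $\delta\le1/4$.

- **A:** $1\le d_r\le k$ for all $r\in\mathcal R$, and $p\le1-\delta$.
- **B:** For each $r\in\mathcal R$ with $\Pr(R=r)>0$, the density of $X^r$ under $P$ lies in $[1/C_0,C_0]$.
- **C:** For the same patterns, $\|O^r\|_{(\alpha)}\le C_0$ and $\|u^r\|_{(\beta)}\le C_0$.

Parts B and C play the roles of the design and approximation conditions of Dong et al. (2024), imposed uniformly over patterns. No pattern is required to be frequent.

Let $\mathcal S$ be the set of laws satisfying Assumptions 1.A, 1.B and 3, and define
$$\Lambda_N=\sum_rN^{-\alpha/d_r}.$$
In the remaining results, $c$, $C$ and $N_0$ depend only on $(k,\alpha,\beta,C_0,\delta)$.

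**Theorem 3.** *Let $N\ge N_0$, and let $\mathcal R$ be any family with $1\le d_r\le k$.*

*(a) For $4C_1\le m\le\delta N/20$ and every law in $\mathcal S$,*
$$N\,\mathbb E\Big(\tilde\theta_m-\theta-\frac1N\sum_{i=1}^NF_i\Big)^2\le C\Big\{\frac1m+m^\alpha\Lambda_N+N\Big(\frac mN\Big)^{2\beta/k}\Big\}.$$

*(b) The minimax risk satisfies*
$$c\min\big\{(1+\Lambda_N)^{1/(k+1+\alpha)},\,N^{1/(2\beta+1)}\big\}\le N\mathfrak R_N(\mathcal S)\le C(1+\Lambda_N).$$

*Hence $\mathfrak R_N(\mathcal S)=O(1/N)$ if and only if $\Lambda_N=O(1)$. If $\Lambda_N\to0$ and $m\to\infty$ slowly enough, then $\tilde\theta_m$ is asymptotically linear with the efficient influence function, uniformly over $\mathcal S$.*

The proof is in Appendix C. If all patterns observe $k$ covariates, then $M=W$ and the condition reads $W=O(N^{\alpha/k})$. It does not involve $\beta$. Thus raising the smoothness order of the regressions cannot compensate for too many patterns.

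Let $\mathcal S_0\subset\mathcal S$ be the submodel in which the densities in Assumption 3.B are uniform.

**Theorem 4.** *Suppose that $\mathcal R$ consists of $M$ pairwise disjoint sets of size $k$. For $N\ge N_0$,*
$$\mathfrak R_N(\mathcal S_0)\asymp\min\Big\{\frac{(1+MN^{-\alpha/k})^{k/(k+\alpha)}}N,\ N^{-2\beta/(2\beta+k)}\Big\}.$$
*If $M\ge N^{\alpha/k+(k+\alpha)/(2\beta+k)}$, then also $\mathfrak R_N(\mathcal S)\asymp N^{-2\beta/(2\beta+k)}$.*

The proof is in Appendix D. The last rate is that of pointwise nonparametric regression, although $\mathbb EF^2\le5/\delta$ at every law in the model.

## 5 Discussion

Under CCMV, positivity and an outcome model give the usual variance order for monotone patterns. For non-monotone patterns they give an order larger by the width. Smooth odds remove this factor only up to the threshold of Theorem 3. A model for the odds can therefore improve the minimax risk by an unbounded factor even when the outcome model is correct.

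These are worst-case results, and they have limits. The constants in Theorem 2 are not sharp, and its leading term dominates only when $N$ is large relative to $M$ and $K$. The lower bounds for smooth odds use perfectly dependent covariates, which Assumption 3 permits. Conditions on the joint covariate law could change the threshold. Above the threshold we have the exact rate only in the settings of Theorem 4. The estimator (4) averages over exponentially many subsets and is intended to establish attainability. We leave general pattern graphs open.

## Appendix A. Proof of Theorem 1

**Proof sketch.** A small group of complete cases, the hub, resembles each of $W$ other groups in the covariates of one pattern. Hidden signs give the hub zero odds and conceal the signal in the other groups. Only the hub is then informative about $\theta$. We encode the signs by additive secret sharing, so that smaller patterns cannot see them.

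**Proof.** Suppose first that $W\ge2$. Let $r_1,\dots,r_W$ be an antichain. None of these sets is empty or equal to $\{1,\dots,d\}$.

*Hidden signs.* Fix an even integer $q$. Cut $I_0$ into $q^W$ equal intervals labelled by $\mathbb Z_q^W$, and let $z_j(x)$ be the $j$th digit of the label of $x$. Let $\sigma_j:\mathbb Z_q\to\{-1,1\}$ sum to zero. On $\{X^{r_j}\in I_0^{r_j}\}$ put
$$\xi_j=\sum_{l\in r_j}z_j(X_l)\bmod q,\qquad S_j=\sigma_j(\xi_j).$$
If $X$ is uniform on $I_0^d$, then given $X^r$ the $S_j$ with $r_j\not\subseteq r$ are independent fair signs. Indeed, each involves its own unobserved uniform digit.

*Complete cases.* Fix $t\in[-1,1]$ and let $Y\in\{-1,1\}$. Let $P$ be the equal mixture of the following $W+1$ types.

- Type 0, the hub: $X$ has density $\prod_j(1-S_j)$ relative to the uniform law on $I_0^d$. The outcome is independent of $X$ with mean $t$.
- Type $j\ge1$: $X^{r_j}$ is uniform on $I_0^{r_j}$, and $Y$ has conditional mean $tS_j/2$. The other covariates are then drawn uniformly from $I_+$ if $Y=1$ and from $I_-$ if $Y=-1$.

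*Regressions.* Take any $r\subseteq\{1,\dots,d\}$. If a coordinate of $X^r$ lies in $I_\pm$, then $Y=\pm1=g_a^r(X^r)$ for every $a$.

Otherwise $X^r\in I_0^r$, which occurs only for the hub and for types $j$ with $r\subseteq r_j$. For the hub, $X^r$ has relative density $\prod_{j:r_j\subseteq r}(1-S_j)$. There are three cases on $I_0^r$.

- If $r$ is contained in no $r_j$, then $u^r=t$.
- If $r=r_j$, then $u^r=\{t(1-S_j)+tS_j/2\}/(2-S_j)=t/2$.
- If $r$ is a proper subset of exactly $l\ge1$ of the $r_j$, then it contains none of them. All contributing marginals are uniform and the signs average out, so $u^r=t/(l+1)$.

Thus $u^r=g_a^r$ for some $|a|\le1$, and Assumption 1.C holds.

*Odds.* Let $\Gamma=\delta^{-1}-1\ge1$. Set $O^{r_j}=\Gamma$ on $\{X^{r_j}\in I_0^{r_j},\,S_j=1\}$ and zero elsewhere. All other odds are zero.

On the hub all odds vanish. On type $j$ only $O^{r_j}$ can be nonzero, by the antichain property. Hence $\bar O\le\Gamma$, and the law belongs to $\mathcal P$.

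We have $\mathbb E_P\bar O=\Gamma W/\{2(W+1)\}$. A record is therefore a complete hub case with probability $\pi_0=(W+1+\Gamma W/2)^{-1}$, and
$$\theta=\pi_0t+(1-p)t/2=bt,\qquad b=\pi_0(1+\Gamma W/4).$$
Neither $\pi_0$ nor $b$ depends on the $\sigma_j$. Since $\pi_0^{-1}\le6(1+\Gamma W/4)$ and $\Gamma\ge1/(2\delta)$,
$$b\ge1/6,\qquad \pi_0/b^2\le48\,\delta/W.\tag{5}$$

*Averaging over the signs.* Define a reference law $\Pi_t$ for one observed record, with the same probabilities of types and patterns. Under $\Pi_t$, covariates in $I_0$ are uniform, and $Y$ is independent of them, with mean $t$ on the hub and mean zero on the other types. The remaining covariates encode $Y$ as before.

The density of a record relative to $\Pi_t$ is

- $\prod_j(1-S_j)$ for a hub case;
- $1+tYS_j/2$ for a complete case of type $j$;
- $1+S_j$ for a record with pattern $r_j$.

Draw the $\sigma_j$ independently and uniformly among balanced sign functions. With $\Pi_t^N$-probability at least $1-WN^2/q$, the values of $\xi_j$ in the sample are distinct for each $j$. On this event, the signs for each $j$ are at most $N$ draws without replacement from a balanced urn. As $q\to\infty$ they become independent and fair, so the averaged likelihood ratio tends to one uniformly on the event. The mixture therefore converges to $\Pi_t^N$ in total variation, uniformly in $t$.

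*Bayes risk.* We may restrict estimators to $[-1,1]$. It follows that $\mathfrak R_N(\mathcal P)$ is at least the Bayes risk for $bt$ under $\Pi_t^N$, with $t$ uniform on $[-1,1]$.

Under $\Pi_t$ only hub outcomes are informative. Given $n_0$ hub cases, the beta–binomial Bayes risk for $t$ is $2/\{3(n_0+2)\}$. Jensen's inequality and (5) give
$$\mathfrak R_N(\mathcal P)\ge\frac{2b^2}{3(N\pi_0+2)}\ge\frac W{72\,\delta N+108\,W}.$$

If $W=1$, take $X$ uniform on $I_0^d$, $Y$ independent with mean $t$, and one pattern with constant odds $\Gamma$. The last calculation applies with $b=1$ and $\pi_0=\delta$. ∎

The bound is unchanged if every pattern must have positive probability. Replace $O^r$ by $(1-\epsilon)O^r+\epsilon/M$ and let $\epsilon\to0$.

## Appendix B. Proof of Theorem 2

**Proof sketch.** Optimality in (2) bounds the total weight of a chain by its total odds. Along a chain the noise is a martingale transform. The factor $W$ enters only when the chains are combined.

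**Proof.** Write $O_i^r=O^r(X_i^r)$, $u_i^r=u^r(X_i^r)$ and $v=1/(\delta N)\le1$. Let $\|\cdot\|_2$ denote the $L_2$ norm of a random variable. Lemma 1 supplies weights $0\le\tilde w_i^r\le2O_i^r$ with imbalance $D_r$. Put $D=\sum_rD_r$.

*Size of the weights.* Fix a chain, and let $s=s^J$ and $o=(\sum_jO_i^{r_j})_{i\in\mathcal C}$. The optimality condition for (2) gives
$$N^{-2}\langle s^j,\hat w^{r_j}\rangle+\lambda\Delta_{r_j}(\hat w^{r_j})\le N^{-2}\langle s^j,\tilde w^{r_j}\rangle+\lambda D_{r_j}.$$
Expanding the square shows that $\sum_j\langle s^j,\hat w^{r_j}\rangle\ge\|s\|^2/2$. Since $0\le s^j\le s$,
$$\sum_j\langle s^j,\tilde w^{r_j}\rangle\le2\langle s,o\rangle\le\|s\|^2/4+4\|o\|^2 .$$
Sum over $j$ and over chains. The vectors $o$ are nonnegative and add up to $(\bar O_i)_{i\in\mathcal C}$, so
$$\Sigma/4+\lambda\Delta\le4Z+\lambda D,\tag{6}$$
where
$$\Sigma=N^{-2}\sum_{\text{chains}}\|s\|^2,\qquad\Delta=\sum_r\Delta_r(\hat w^r),\qquad Z=N^{-2}\sum_{i\in\mathcal C}\bar O_i^2 .$$
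By (1), $\mathbb EZ\le v$ and $\mathbb EZ^2\le v^2+v^3\le2v^2$.

*Error decomposition.* Write $\hat\theta-\theta=T_0+T_1+T_2$, with
$$T_0=\frac1N\sum_{i:R_i\notin\mathcal R}Y_i+\frac1N\sum_{i:R_i\in\mathcal R}u_i^{R_i}-\theta,\qquad T_2=\frac1N\sum_{i\in\mathcal C}\sum_r\hat w_i^r(Y_i-u_i^r).$$
By CCMV, $T_0$ is a centered average of independent variables bounded by one, so $\|T_0\|_2\le N^{-1/2}$. Assumption 1.C gives $|T_1|\le\Delta$. Since $\lambda=\sqrt{v/W}$, (6) yields
$$\|T_1\|_2\le4\sqrt{2Wv}+\|D\|_2 .$$

*Noise.* Fix a chain. Let $\mathcal F_j$ be generated by all patterns, all incomplete records and $(X_i^{r_j})_{i\in\mathcal C}$. These $\sigma$-fields increase, and $s^j$ is $\mathcal F_j$-measurable.

Put $\zeta_i^j=u_i^{r_{j+1}}-u_i^{r_j}$, with $u_i^{r_{J+1}}=Y_i$. The chain contributes $N^{-1}\sum_j\sum_is_i^j\zeta_i^j$ to $T_2$. Given $\mathcal F_j$, the $\zeta_i^j$ are independent over $i$ and centered. They are also martingale differences in $j$. Hence
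$$\begin{aligned}\mathbb E\Big(\sum_{j,i}s_i^j\zeta_i^j\Big)^2&=\mathbb E\sum_{j,i}(s_i^j)^2(\zeta_i^j)^2\\&=\mathbb E\sum_{l,i}\{(s_i^l)^2-(s_i^{l-1})^2\}\operatorname{Var}(Y_i\mid\mathcal F_l)\le\mathbb E\|s\|^2 .\end{aligned}$$
The second equality uses $\mathbb E\{\sum_{j\ge l}(\zeta_i^j)^2\mid\mathcal F_l\}=\operatorname{Var}(Y_i\mid\mathcal F_l)$. The inequality uses that $s_i^l$ is nonnegative and nondecreasing in $l$.

Cauchy–Schwarz over the $W$ chains and (6) now give
$$\mathbb ET_2^2\le W\,\mathbb E\Sigma\le16Wv+4\sqrt{Wv}\,\|D\|_2\le\big(4\sqrt{Wv}+\|D\|_2/2\big)^2 .$$
Altogether, $\|\hat\theta-\theta\|_2\le11\sqrt{Wv}+\frac32\|D\|_2$, and Lemma 1 gives the first claim. The second follows from Theorem 1 and $2\mu/(2\mu+1)>1/2$. ∎

## Appendix C. Proof of Theorem 3

**Proof sketch.** The main remainder is a U-statistic in the complete cases. A random split reduces its variance to the row sums, column sums and entries of one matrix. Smoothness of the odds controls the rows, and positivity controls the rest. For the lower bound, we locate a star-shaped subfamily in any large pattern family.

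**Proof of (a).** Discard patterns of probability zero. The estimator and $F$ are bounded by $C$, and $\Pr(n<\delta N/2)\le e^{-\delta N/8}$. We may therefore condition on $\mathcal C$ and assume $n\ge\delta N/2$. Then $m\le\nu\asymp N$.

*Step 1: reduction.* Put $\varepsilon_i^r=Y_i-u_i^r$, $\eta_i=\sum_rO_i^r\varepsilon_i^r$ and $\bar\eta=n^{-1}\sum_{i\in\mathcal C}\eta_i$. The $\eta_i$ are independent, centered and bounded. The remainder to be controlled is
$$\frac1N\sum_{i:R_i\in\mathcal R}(\hat u^{R_i}-u^{R_i})(X_i^{R_i})-\frac nN\bar\eta .$$
Write $\hat u^r-u^r=\hat b^r+\hat\varepsilon^r$, where $\hat\varepsilon^r$ is the smoother applied to the $\varepsilon_i^r$. Lemma 2 and Jensen's inequality give, for all $r$ and $x$,
$$\mathbb E\,\hat b^r(x)^2\le C(m/N)^{2\beta/k},\qquad\mathbb E\,\hat\varepsilon^r(x)^2\le C/m.\tag{7}$$
The terms $\hat b^r$ thus contribute at most $C(m/N)^{2\beta/k}$ in mean square.

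Given the complete cases, the terms $\hat\varepsilon^r$ contribute an expected conditional variance of at most $C/(Nm)$. Their conditional mean is $\tau U$, where
$$\tau=\frac{(N-n)p}{N(1-p)}\le\frac1\delta,\qquad U=\sum_r\int O^r\hat\varepsilon^r\,dP .$$
Also $\tau-n/N=(p-n/N)/(1-p)$, so $(\tau-n/N)\bar\eta$ contributes at most $C/N^2$ after averaging over $n$. It remains to prove
$$\mathbb E(U-\bar\eta)^2\le C\Omega/\nu,\qquad\Omega:=m^{-1}+m^\alpha\Lambda_N.\tag{8}$$

*Step 2: an auxiliary matrix.* Take independent $L_0,\dots,L_\nu$ from $P$. Let $\mathbf A^r$ and $h_i^r$ be the matrix and side lengths of Lemma 2 for the points $X_i^r$. Set $G_{ii}=0$ and
$$G_{ij}=\sum_r\varepsilon_i^r\big(\mathbf A_{ij}^rO_j^r-O_i^r/\nu\big),\qquad i\ne j .$$
Then $U-\bar\eta$ is the U-statistic of order $\nu$ with kernel
$$T=\mathbb E\Big(\sum_iG_{i0}\Bigm|L_1,\dots,L_\nu\Big).$$
This kernel is symmetric, centered and bounded by $C$.

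For each fixed $r$, the $\varepsilon_i^r$ are independent, centered and of variance at most one given $(X_i^r)_i$. We use this fact one pattern at a time.

The row sums of $G$ are $\rho_i=\sum_r\varepsilon_i^re_i^r$, where $e_i^r=\sum_j\mathbf A_{ij}^rO_j^r-O_i^r$. Lemma 2 gives $|e_i^r|\le C(h_i^r)^\alpha$, and therefore
$$\sum_i(e_i^r)^2\le C\sum_i(h_i^r)^\alpha\Big(O_i^r+\sum_j|\mathbf A_{ij}^r|O_j^r\Big)\le C\sum_j(h_j^r)^\alpha O_j^r .$$
By Lemma 2(c), the expectation is at most $C\nu(m/\nu)^{\alpha/d_r}\,\mathbb E_PO^r$. Apply Minkowski's inequality over $r$, and then Cauchy–Schwarz with $\sum_r\mathbb E_PO^r\le1/\delta$. This gives
$$\mathbb E\Big(\sum_i\rho_i\Big)^2+\mathbb E\sum_i\rho_i^2\le C\nu\,m^\alpha\Lambda_N.\tag{9}$$

The column sums are $\gamma_j=\sum_rO_j^r\sum_i\mathbf A_{ij}^r\varepsilon_i^r-\nu^{-1}\sum_{i\ne j}\eta_i$. By (1) and Cauchy–Schwarz, the square of the first term is at most $\delta^{-1}\sum_rO_j^r(\sum_i\mathbf A_{ij}^r\varepsilon_i^r)^2$. Lemma 2(a) then gives the first bound below. The second follows from (1) and the triangle inequality in $\ell_2$:
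$$\mathbb E\gamma_j^2\le C/m,\qquad\sum_iG_{ij}^2\le C/m.\tag{10}$$

*Step 3: a random split.* Let $\zeta_0,\dots,\zeta_\nu$ be independent fair signs and $S=\{i:\zeta_i=1\}$. Then
$$Z:=\sum_{i\in S,\,j\notin S}G_{ij}=\frac14\Big\{\sum_i\rho_i+\sum_i\zeta_i(\rho_i-\gamma_i)-\sum_{i\ne j}\zeta_i\zeta_jG_{ij}\Big\}.$$
By (9) and (10), $\mathbb EZ^2\le C\nu\Omega$.

Let $T_s=\mathbb E(T\mid L_1,\dots,L_s)$ and $z_s=\mathbb ET_s^2$, which is nondecreasing in $s$. For $i\notin S$ we have $\mathbb E(G_{ij}\mid S,L_S)=0$. To see this, condition the $r$th summand further on $X_i^r$ and all records other than $i$. Exchangeability therefore gives, for $|S|\le\nu$,
$$\mathbb E(Z\mid S,L_S)=(\nu+1-|S|)\,T_{|S|}(L_S).$$
With probability at least $1/2$, $\nu/4\le|S|\le3\nu/4$. Hence $z_{\lceil\nu/4\rceil}\le C\,\mathbb EZ^2/\nu^2\le C\Omega/\nu$.

Finally, $\mathbb E(U-\bar\eta)^2=\mathbb Ez_{|J\cap J'|}$ for independent uniform $\nu$-subsets $J,J'$ of $\mathcal C$. The overlap is hypergeometric with mean at most $\nu/8$. By Hoeffding's inequality it exceeds $\nu/4$ with probability at most $e^{-\nu/32}$. This proves (8) and part (a).

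**Proof of (b).** The upper bound follows from (a) with $m=\lceil4C_1\rceil$.

For the lower bound, first take $X$ uniform, $Y=\pm1$ independent of $X$, and one pattern with odds one. The Bayes calculation of Appendix A gives
$$\mathfrak R_N(\mathcal S)\ge\mathfrak R_N(\mathcal S_0)\ge c/N.\tag{11}$$
For some $\kappa\le k$, at least $N^{\alpha/\kappa}\Lambda_N/k$ patterns have size $\kappa$. For a small constant $c'$, let
$$\omega=\big\lfloor\min\{(c'\Lambda_N)^{1/(k+1+\alpha)},\,N^{1/(2\beta+1)}\}\big\rfloor .$$
If $\omega<2$, the claim follows from (11). Otherwise the number of these patterns is at least $C_*(N\omega)^{\alpha/\kappa}(2\kappa\omega)^{\kappa+1}$, where $C_*$ is the constant of Lemma 3. Lemmas 4 and 3 then give $\mathfrak R_N(\mathcal S)\ge c\,\omega/N$. ∎

## Appendix D. Proof of Theorem 4

**Proof sketch.** Disjoint patterns form a star with no core. For the upper bound, known marginals allow smoothing on cells finer than the spacing of the sample.

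**Proof.** Here $\Lambda_N=MN^{-\alpha/k}$.

*Lower bound.* Let $\omega$ be the largest $k$th power of a nonnegative integer not exceeding
$$\min\{(c'\Lambda_N)^{k/(k+\alpha)},\,N^{k/(2\beta+k)}\}.$$
If $\omega<2$, use (11). Otherwise divide the patterns into $\omega$ groups of at least $\lfloor M/\omega\rfloor$. Because the patterns are disjoint, this is a $(k,k,\omega,\lfloor M/\omega\rfloor)$-star in the sense of Appendix E. For small $c'$, Lemma 3 applies and gives the bound.

*Upper bound.* By (7), the risk of $\tilde\theta_m$ on $\mathcal S$ is at most $C\{m^{-1}+(m/N)^{2\beta/k}\}$. Taking $m\asymp N^{2\beta/(2\beta+k)}$ gives the second rate. Together with the lower bound, this also proves the final assertion.

For the first rate, put $\omega=(1+\Lambda_N)^{k/(k+\alpha)}$ and choose an integer $1/h\asymp(N\omega)^{1/k}$. Let $\Pi_h$ be the Lebesgue projection onto piecewise polynomials of degree $\lceil\max(\alpha,\beta)\rceil$ on the grid of side $h$. Its kernel $K_h$ is bounded by $Ch^{-k}$ and vanishes between different cells. In (4), replace $\hat u^r(x)$ by $n^{-1}\sum_{j\in\mathcal C}K_h(x,X_j^r)Y_j$, and truncate the result to $[-1,1]$.

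Condition on $\mathcal C$ with $n\ge\delta N/2$. Apart from $T_0$ of Appendix B, the error before truncation is $(N-n)/N$ times a two-sample U-statistic in the complete and incomplete records. On $\mathcal S_0$ its kernel has mean $O(h^\beta)$, second moment $O(h^{-k})$, and a bounded projection on an incomplete record.

Its projection on a complete case is $\frac p{1-p}Y\sum_r\Pi_hO^r(X^r)$, up to an additive constant. The sum is bounded by $\delta^{-1}+CMh^\alpha$, and its $L_1(P)$ norm is at most $C\sum_r\mathbb E_PO^r\le C$. Its second moment is therefore at most $C(1+Mh^\alpha)$. The Hoeffding decomposition bounds the risk by
$$C\Big\{h^{2\beta}+\frac{1+Mh^\alpha}N+\frac{h^{-k}}{N^2}\Big\}\le\frac{C\omega}N .\qquad∎$$

## Appendix E. Related lemmas

**Lemma 1.** *Under Assumptions 1 and 2.B, let $D_r$ be the minimum of $\Delta_r(w)$ over $0\le w_i\le2O_i^r$. Then $\|D_r\|_2\le C_\mu s_0$, where $s_0=\{K/(\delta N)\}^{2\mu/(2\mu+1)}$.*

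*Proof.* Since $D_r\le\Delta_r(0)\le1$, we may assume $s_0\le1$. By symmetry of $\mathcal U^r$, the absolute value in $\Delta_r$ can be dropped. The minimax theorem for a bilinear function on a compact box and a convex set gives
$$D_r=\sup_{f\in\mathcal U^r}\mathbb P_N\{\mathsf 1_{R=r}f-2\cdot\mathsf 1_{R=\star}O^rf_+\}\le\sup_{g\in\mathcal G}\mathbb P_N(\xi g).$$
Here $\mathbb P_N$ is the sample average, $\mathcal G=\{f_+:f\in\mathcal U^r\}$ and $\xi=\mathsf 1_{R=r}-2\cdot\mathsf 1_{R=\star}O^r$.

Let $Q(g)=\mathbb E(\mathsf 1_{R=r}g)$. By (1),
$$\mathbb E(\xi g)=-Q(g),\qquad\mathbb E(\xi g)^2\le4Q(g)/\delta,\qquad|\xi g|\le2/\delta .$$
Put $Z_s=\sup\{(\mathbb P_N-\mathbb E)(\xi g):g\in\mathcal G,\ Q(g)\le s\}$. The class $\mathcal G$ is closed under multiplication by numbers in $[0,1]$. Rescaling those $g$ with $Q(g)>s$ shows that $Z_s\le s$ implies $D_r\le s$.

We use two standard inequalities for the supremum $Z$ of $\mathbb P_N-\mathbb E$ over a separable class with $|f|\le b$ and $\mathbb Ef^2<\varrho^2$. Let $\mathcal J=\int_0^\varrho\{1+\log n_{[\,]}(\epsilon)\}^{1/2}d\epsilon$, where $n_{[\,]}$ is the $L_2$ bracketing number. Then
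$$\mathbb EZ\le C\Big(\frac{\mathcal J}{\sqrt N}+\frac{b\mathcal J^2}{\varrho^2N}\Big),\qquad\Pr(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{cNx^2}{\varrho^2+b\,\mathbb EZ+bx}\Big).$$
These are Lemma 3.4.2 of van der Vaart and Wellner (1996) and Talagrand's inequality (Bousquet, 2002).

Take $b=2/\delta$ and $\varrho^2=5s/\delta$, with $s_0\le s\le1$. An $\epsilon$-net of $\mathcal U^r$ gives brackets for $\xi\mathcal G$ of size $4\epsilon/\sqrt\delta$. Hence
$$\frac{\mathcal J}{\sqrt N}\le C_\mu\sqrt{\frac K{\delta N}}\,s^{1/2-1/(4\mu)}=C_\mu s\Big(\frac{s_0}s\Big)^{1/2+1/(4\mu)}.$$
For $s\ge C'_\mu s_0$ we get $\mathbb EZ_s\le s/2$, and so $\Pr(D_r>s)\le e^{-c\delta Ns}$. Integrate this tail and use $1/(\delta N)\le s_0$. ∎

**Lemma 2.** *Consider the construction of Section 3.3 in dimension $\kappa\le k$. Let $h_i$ be the side of the final cube containing $x_i$, with $h_i=1$ if the unit cube is not good. There is a constant $C_1$ such that, for $m\ge4C_1$, the matrix $\mathbf A$ is well defined, symmetric and permutation equivariant, has zero diagonal, and satisfies the following.*

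*(a) $\sum_j|\mathbf A_{ij}|\le C$ and $\sum_j\mathbf A_{ij}^2\le C/m$. If $\mathbf A_{ij}\ne0$, then $h_i=h_j$.*

*(b) $|\sum_j\mathbf A_{ij}f(x_j)-f(x_i)|\le C\|f\|_{(s)}h_i^s$ for $s\in\{\alpha,\beta\}$.*

*(c) If $x_0$ is fixed and $x_1,\dots,x_\nu$ are independent with a common density in $[1/C_0,C_0]$, then $\mathbb Eh_0^s\le C(m/\nu)^{s/\kappa}$ for $s\in\{\alpha,2\beta\}$.*

*Proof.* Splitting stops because every cube retains at least $m$ points. On a good cube, $\mathbf H_{ii}\le1/4$.

The system in (3) has diagonal entries $(1-\mathbf H_{ii})^2$ and off-diagonal row sums $\mathbf H_{ii}(1-\mathbf H_{ii})$. Their difference is at least $3/8$. The system thus has a unique solution, and $\max_i|a_i|\le8/3$. By construction, $\mathbf A$ is symmetric, has zero diagonal and reproduces polynomials. For $i\ne j$ in the cube,
$$|\mathbf A_{ij}|=\Big|(a_i+a_j)\mathbf H_{ij}-\sum_l\mathbf H_{il}a_l\mathbf H_{lj}\Big|\le8\sqrt{\mathbf H_{ii}\mathbf H_{jj}}\le8C_1/n_Q .$$
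This gives (a), and Taylor's theorem gives (b). Both are immediate if the unit cube is not good.

For (c), fix a dyadic cube of volume $v$ with $\nu v\ge2C_0m$. Rescale the monomials to this cube, and apply Bernstein's inequality to each entry of their unnormalized Gram matrix. With probability at least $1-Ce^{-c\nu v}$, we have $\nu v/(2C_0)\le n_Q\le3C_0\nu v$, and the smallest eigenvalue is at least $c\nu v$. Including $x_0$ can only increase the Gram matrix. On this event the cube is good, provided $C_1$ is a large enough constant.

If $h_0=h$, then either $h=1$ and the unit cube is not good, or the cube of side $h$ containing $x_0$ has a child that is not good. Hence $\Pr(h_0=h)\le Ce^{-c\nu h^\kappa}$ whenever $\nu h^\kappa\ge Cm$. Summing over dyadic $h$ proves (c). ∎

For the last two lemmas, let $1\le l\le\kappa\le k$. Consider master variables $U\in[0,1]^{\kappa-l}$ and $V_1,\dots,V_\omega\in[0,1]^l$. We say that $\mathcal R$ contains a *$(\kappa,l,\omega,b)$-star* if each covariate can be set equal to one master coordinate so that, for every $g\le\omega$, at least $b$ patterns satisfy $X^r=(U,V_g)$ up to order. These patterns form group $g$.

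**Lemma 3.** *There is a constant $C_*\ge1$ with the following property. Suppose that $\mathcal R$ contains a $(\kappa,l,\omega,b)$-star, where $\omega\ge2$ is the $l$th power of an integer, $\omega^{1+2\beta/l}\le N$ and $b\ge C_*(N\omega)^{\alpha/\kappa}$. Then $\mathfrak R_N(\mathcal S_0)\ge c\,\omega/N$.*

*Proof.* *Cells and signs.* Put $\rho=\omega^{-1/l}$ and $\mathcal Z=[0,1]^{\kappa-l}\times[0,\rho]^l$. Divide $\mathcal Z$ into cells of side $h=\rho/\{4\lceil\rho(N\omega)^{1/\kappa}\rceil\}$. Since $2\beta>\kappa$, we have $\rho(N\omega)^{1/\kappa}\ge1$, and so
$$\tfrac18(N\omega)^{-1/\kappa}\le h\le\tfrac14(N\omega)^{-1/\kappa}.$$
Reflection of the last coordinate about $\rho/2$ pairs the cells. For each $g$, let $\sigma_g:\mathcal Z\to\{-1,1\}$ be constant on cells and odd under this reflection. A *block* is an index $g$ together with a pair of cells. Each block carries one free sign.

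Fix two smooth functions with compact support in open unit cubes, both symmetric about $1/2$ in the last coordinate.

- $\varphi_0:\mathbb R^l\to[0,1/4]$ equals $1/4$ on $[1/4,3/4]^l$ and has integral $\bar\varphi$.
- $\chi_0:\mathbb R^\kappa\to[0,1]$ has integral $\bar\chi\ge2/3$.

Put $\varphi(u,v)=\varphi_0(v/\rho)$. Let $\chi$ consist of a rescaled copy of $\chi_0$ on each cell of $\mathcal Z$.

*The laws.* Under $P$, let $U$ be uniform and independent of a type. Given $U$ and the type, the $V_g$ are independent. The outcome is $\pm1$, with the conditional mean stated below.

- Hub, with probability $\bar\varphi/\omega$. Each $V_g$ has density $\omega\varphi(1-\sigma_g)/\bar\varphi$. The mean is $t$.
- Type $g$, with probability $(1-\bar\varphi)/\omega$. The variable $V_g$ has density $\omega(1-\varphi+\varphi\sigma_g)/(1-\bar\varphi)$ on $[0,\rho]^l$, and the others are uniform outside that cube. The mean is $t\varphi\sigma_g/(1-\varphi+\varphi\sigma_g)$, evaluated at $(U,V_g)$.
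- Background, with the remaining probability. All $V_g$ are uniform outside $[0,\rho]^l$. The mean is zero.

These densities integrate to one because $\int\varphi\sigma_g\,dv=0$ for every $u$.

On $\mathcal Z$, the density of $(U,V_g)$ is $\varphi(1-\sigma_g)+1-\varphi+\varphi\sigma_g=1$. Outside $\mathcal Z$ it is constant, hence also one. On $\mathcal Z$, the regression of $Y$ on $(U,V_g)$ is $t\varphi(1-\sigma_g)+t\varphi\sigma_g=t\varphi$. Outside $\mathcal Z$ it is zero, by the same oddness.

Take $t\in\{0,t_1\}$ with $t_1=c_1\sqrt{\omega/N}$. For small $c_1$, $\|t\varphi\|_{(\beta)}\le Ct_1\rho^{-\beta}\le Cc_1\le C_0$.

Divide the odds $\chi(1+\sigma_g)/2$ equally among the patterns of group $g$, and give all other patterns zero odds. Each odds function has Hölder norm at most $Ch^{-\alpha}/b$, which is at most $C_0$ when $C_*$ is large.

All odds vanish on the hub and the background. On type $g$ only group $g$ contributes. Thus $\bar O\le1$, $\mathbb E_P\bar O=\bar\chi/2$ and $p\in[2/3,3/4]$, so the law belongs to $\mathcal S_0$. Its target
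$$\theta=pt\Big(\frac{\bar\varphi}\omega+\frac\omega2\int_{\mathcal Z}\varphi\chi\Big)$$
does not depend on the signs. It is at least $ct$, because $\varphi=1/4$ on a union of cells of volume $2^{-l}/\omega$.

*Testing.* Give the blocks independent fair signs, and reveal the master variables of every complete case. Let $\mathcal D$ be all data except the outcomes. The joint law of $\mathcal D$ and the signs does not depend on $t$. The likelihood of $\mathcal D$ factorizes over blocks, so the signs remain independent given $\mathcal D$.

Say that a record *meets* a block with index $g$ if it displays $(U,V_g)$ in one of the block's two cells. A complete case of type $g$ meets exactly one block. If no other record meets that block, the posterior of its sign is proportional to $1-\varphi+\varphi\sigma_g$. Its outcome is then a fair sign given $\mathcal D$, whatever the value of $t$.

Given $\mathcal D$, the hub outcomes, the background outcomes and the groups of type-$g$ outcomes in different blocks are independent. A sign of mean $a$ has Kullback–Leibler divergence at most $a^2$ from a fair sign. By convexity within each block, the divergence of the mixture at $t_1$ from the mixture at zero is at most $t_1^2\,\mathbb E(n_0+n_1)$. Here $n_0$ counts hub cases, and $n_1$ counts cases of types $1,\dots,\omega$ whose block is met by another record.

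Given the signs, a record meets a specified block with probability at most $4h^\kappa$. Hence $\mathbb En_1\le4N^2h^\kappa\le N/\omega$. Also $\mathbb En_0\le N/\omega$. The divergence is thus at most $2c_1^2$. Pinsker's inequality and Le Cam's two-point argument give risk at least $ct_1^2$. ∎

**Lemma 4.** *Let $b\ge1$ and $\omega\ge2$. Every family of at least $b(2\kappa\omega)^{\kappa+1}$ sets of size $\kappa$ contains a $(\kappa,1,\omega,b)$-star.*

*Proof.* Color the covariates at random with $\kappa$ colors. For some coloring, a fraction at least $\kappa^{-\kappa}$ of the sets contain one covariate of each color. Keep only those sets.

Inspect the colors in turn. If some covariate of the current color belongs to more than a fraction $1/(2\omega)$ of the remaining sets, keep only the sets containing it and continue. Otherwise stop.

At least $2\kappa\omega b>1$ sets always remain. The procedure must therefore stop at some color, since fixing a covariate of every color leaves a single set.

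Pack the covariates of that color greedily into groups, closing a group once it covers a fraction $1/(2\omega)$ of the remaining sets. A closed group covers less than $1/\omega$, so $\omega$ groups can be formed. Each covers at least $b$ sets. Assign group $g$ to $V_g$, any leftover covariates of that color to $V_1$, and the other $\kappa-1$ colors to the coordinates of $U$. ∎
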